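# Tolls for heterogeneous selfish users without linear programming duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer, Jain, and Mahdian characterized the congestions that edge tolls can induce at a Nash equilibrium of a multicommodity network whose infinitesimal users trade latency against money at different rates. They deduced that tolls can induce a flow of minimum average latency. We give a short, self-contained proof of both statements, in their setting of finite networks, fixed demands, and continuous nondecreasing latencies.

For finitely many types of users, the proof needs only compactness and one derivative. We charge steeply for exceeding the target congestion, and observe that the resulting tolls are exactly right at a finite steepness. No duality theorem, separation theorem, or fixed point theorem is used.

We then reduce the case of an arbitrary bounded distribution of sensitivities to a single discrete instance. This removes the bound on tolls and the approximation by step functions from the original argument. The same proofs apply to nonatomic congestion games with finite strategy sets.

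## 1 Introduction

We revisit the problem of steering selfish traffic with tolls. Infinitesimal agents travel between given terminals in a network whose edges slow down with use. An agent $a$ picks a path that minimizes $\alpha(a)$ times its latency plus its toll, where $\alpha(a)$ is her sensitivity to latency. The owner of the network must charge all agents alike, and would like their equilibrium to have a prescribed congestion, such as one of minimum average latency.

When all agents have the same sensitivity, marginal cost tolls minimize average latency [1]. Cole, Dodis, and Roughgarden [3] treated different sensitivities in single-commodity networks by a fixed point argument. The multicommodity case was settled by Fleischer, Jain, and Mahdian [4], Karakostas and Kolliopoulos [8], and Yang and Huang [13]. The main theorem of [4] says that, with finitely many types of agents, a feasible congestion is enforceable exactly when it is *minimal* (Definition 1 below). These proofs obtain the tolls from linear programming duality. Duality also underlies the later extensions to resource allocation games [6] and dynamic flows [5].

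We prove this theorem directly. Freeze the latencies at the target congestion, and let each edge charge $n$ times the amount by which it is overloaded. Minimizing a potential gives an equilibrium, and along a subsequence these equilibria converge to a flow with no overload. It is not necessary to pass to the limit in the tolls. A path used by the limit flow is already used at some large finite $n$, so it is already a cheapest path under the tolls for that $n$.

This simplifies the argument of [4] in two ways. First, the proof there is short only once strong duality is granted, and that theorem is what produces the tolls. Ours is of similar length with the construction of the tolls included. Second, for a continuum of sensitivities, [4] bounds the tolls through basic solutions of the dual program, approximates the sensitivities by step functions, and sketches a passage to the limit. We apply the discrete result once, and obtain the full characterization in this model as well. We do not reprove the polynomial-time algorithm or the exponential bound of [4], which the existence results no longer need.

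The ingredients have precedents. The potential is of the kind introduced in [1]. Penalties have been used to prove multiplier rules [11] and to compute capacitated traffic equilibria [7]. The closest earlier work is that of Bertsekas [2], who showed that for a linear program one minimization with a quadratic penalty yields an exact multiplier, and of Korman, McCann, and Seis [9], who prove duality by quadratic penalization and a limit of optimal values. Lemma 3.1 is an instance of the phenomenon in [2]. Our contribution is its short proof by comparing used paths, together with the reduction in Section 4.

Marcotte and Zhu [10] gave a simple existence proof for continuously varying sensitivities through a finite-dimensional reformulation. Lemma 4.1 is a reformulation of that kind, related also to [4, Lemma 5.2], and we do not claim it as new. Summarizing a set of agents by their smallest cost of switching is a device from mechanism design; see, for example, [12].

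## 2 Problem Statement and Preliminaries

We use the two models of [4].

**Multicommodity networks.** We are given a finite directed graph with edge set $E$, and finitely many commodities. Commodity $i$ has demand $d_i>0$, where $\sum_i d_i=1$. It uses the nonempty set $\mathcal P_i$ of simple paths between its terminals. Each edge has a continuous nondecreasing latency function $l_e:[0,1]\to[0,\infty)$.

A *congestion* is a vector $g\in[0,1]^E$, and *tolls* are a vector $\tau\in[0,\infty)^E$. For a path $p$ we write $l_p(g)=\sum_{e\in p}l_e(g_e)$ and $\tau_p=\sum_{e\in p}\tau_e$.

**The discrete model.** All agents of commodity $i$ have the same sensitivity $\alpha_i\ge0$. Several commodities may share terminals. A *flow* $f$ consists of amounts $f^i_p\ge0$, for $p\in\mathcal P_i$, with $\sum_p f^i_p=d_i$. The flows form a compact set.

The load of edge $e$ is $f_e=\sum_i\sum_{p\in\mathcal P_i:\,e\in p}f^i_p$. A flow *fits* $g$ if $f_e\le g_e$ for all $e$, and *induces* $g$ if equality holds for all $e$. A flow inducing $g$ is a *Nash flow* for $\tau$ if $f^i_p>0$ only for paths $p$ that minimize $\alpha_i l_p(g)+\tau_p$ over $\mathcal P_i$.

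**The continuous model.** The agents of commodity $i$ are the points of $[0,d_i]$. Their sensitivities are given by a nondecreasing function $\alpha_i:[0,d_i]\to[0,\infty)$, which is therefore bounded. A flow is a Lebesgue measurable assignment of a path $f^i(a)\in\mathcal P_i$ to each agent. The amount $f^i_p$ is the measure of the agents assigned to $p$, and loads are defined as before. A flow inducing $g$ is a Nash flow if the path of every agent $a$ minimizes $\alpha_i(a)l_p(g)+\tau_p$.

Any amounts from the discrete model can be realized by cutting each $[0,d_i]$ into intervals.

**Enforceable congestions.** A congestion is *feasible* if some flow fits it. It is *enforceable* if, for some tolls, some Nash flow induces it. This is the sense in which [4] proves enforceability.

If sensitivities are positive and latencies are strictly increasing, then "some Nash flow" may be replaced by "every Nash flow", for the following standard reason. Take two Nash flows for the same tolls, inducing $g$ and $g'$. Add each agent's two equilibrium inequalities, divide by her sensitivity, and integrate over the agents. This gives $\sum_e(l_e(g_e)-l_e(g'_e))(g_e-g'_e)\le0$, so $g=g'$.

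**Fixed path costs.** In the discrete model, suppose that commodity $i$ has a fixed real cost $c^i_p$ for each path $p\in\mathcal P_i$. Write

$$c(f)=\sum_i\sum_{p\in\mathcal P_i}c^i_pf^i_p,\qquad \tau\cdot f=\sum_e\tau_ef_e .$$

Call a flow *$\tau$-stable* if each commodity $i$ uses only paths that minimize $c^i_p+\tau_p$.

**Fact 2.1.** *A flow is $\tau$-stable if and only if it minimizes $c(f)+\tau\cdot f$ over all flows.*

Indeed, this quantity equals $\sum_i\sum_p f^i_p(c^i_p+\tau_p)$, which is smallest exactly when every demand is placed on its cheapest paths.

## 3 Optimal tolls in the discrete model

Given a target congestion $g$, the costs *frozen at $g$* are $c^i_p=\alpha_il_p(g)$. With these costs, a flow inducing $g$ is a Nash flow for $\tau$ exactly when it is $\tau$-stable. The following is Definition 1 of [4], with its linear program put into words.

**Definition 1.** *A feasible congestion $g$ is* minimal *if, for the costs frozen at $g$, some flow $h$ that induces $g$ satisfies $c(h)\le c(f)$ for every flow $f$ that fits $g$.*

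All the work is in the next lemma. We state it for arbitrary costs so that we can use it again in Section 4.

**Lemma 3.1.** *Fix real path costs $c^i_p$. Let $h$ be a flow that induces $g$ and is cheapest among the flows that fit $g$. Then $h$ is $\tau$-stable for some tolls $\tau\ge0$.*

*Proof.* For $n=1,2,\dots$, let $f^{(n)}$ minimize the continuously differentiable function

$$\Phi_n(f)=c(f)+\frac n2\sum_e\max(f_e-g_e,0)^2$$

over all flows, and set $\tau^{(n)}_e=n\max(f^{(n)}_e-g_e,0)$. At $f^{(n)}$, the derivative of $\Phi_n$ with respect to $f^i_p$ is $c^i_p+\tau^{(n)}_p$. Hence $f^{(n)}$ is $\tau^{(n)}$-stable, since otherwise moving a little flow to a cheaper path would decrease $\Phi_n$.

We have $\Phi_n(f^{(n)})\le\Phi_n(h)=c(h)$, and $c$ is bounded on flows, so the overloads $\max(f^{(n)}_e-g_e,0)$ tend to zero. Thus a subsequence of the $f^{(n)}$ converges to a flow $f$ that fits $g$. There are finitely many paths and edges, so we can fix one $n$ in this subsequence such that

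(a) whenever a commodity uses a path in $f$, it also uses that path in $f^{(n)}$;

(b) whenever $f_e<g_e$, also $f^{(n)}_e<g_e$.

Let $\tau=\tau^{(n)}$. By (a), $f$ is $\tau$-stable. By (b), $\tau_e=0$ wherever $f_e\ne g_e$, so $\tau\cdot f=\tau\cdot h$. Since $c(h)\le c(f)$, we get $c(h)+\tau\cdot h\le c(f)+\tau\cdot f$. By Fact 2.1, $h$ is $\tau$-stable too. □

The main theorem of [4] follows at once.

**Theorem 3.1** ([4, Theorem 3.1]). *In the discrete model, the enforceable congestions are exactly the minimal ones.*

*Proof.* Freeze the costs at $g$. If $g$ is minimal, Lemma 3.1 gives tolls for which the flow $h$ of Definition 1 is a Nash flow.

Conversely, let $h$ be a Nash flow for $\tau$ that induces $g$, and let $f$ fit $g$. By Fact 2.1 and $\tau\ge0$,

$$c(h)+\tau\cdot g\;\le\;c(f)+\tau\cdot f\;\le\;c(f)+\tau\cdot g. \tag{3.1}$$

So $c(h)\le c(f)$, and $g$ is minimal. □

We now recover Corollaries 3.1–3.4 of [4], by essentially the same deductions as there.

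**Corollary 3.1.** *In the discrete model, for every feasible congestion $g$ there is an enforceable congestion $g^*\le g$. Consequently, if a function $w$ is nondecreasing in each coordinate and attains its minimum over the feasible congestions, then some minimizer is enforceable. In particular, tolls can enforce a congestion of minimum average latency.*

*Proof.* Among the flows that fit $g$, choose one with the least total load $\sum_ef_e$, and let $g^*$ be the congestion it induces. Then every flow that fits $g^*$ induces $g^*$. For the costs frozen at $g^*$, a cheapest such flow exists by compactness. So $g^*$ is minimal, and Theorem 3.1 applies.

If $g$ minimizes $w$, then so does $g^*$. The average latency $\sum_eg_el_e(g_e)$ is nondecreasing and continuous, and the feasible congestions form a compact set, so its minimum is attained. □

The assumption that $w$ attains its minimum is implicit in [4].

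**Corollary 3.2.** *In the discrete model, every flow $h$ that minimizes the $\alpha$-weighted total latency $W$ is a Nash flow for some tolls.*

*Proof.* Freeze the costs at the congestion $g$ induced by $h$. If $f$ fits $g$, then $c(f)\ge W(f)\ge W(h)=c(h)$, because latencies are nondecreasing. Apply Lemma 3.1. □

**Example 1.** *Take one commodity and two parallel edges, with frozen costs $0$ and $1$ and target $g=(\frac12,\frac12)$. For $n\ge3$, the proof of Lemma 3.1 gives $f^{(n)}=(\frac12+\frac1n,\frac12-\frac1n)$ and $\tau^{(n)}=(1,0)$. None of these flows meets the target, but the tolls are already exact.*

## 4 Optimal tolls in the continuous model

The cost of a flow, frozen at $g$, is now

$$c(f)=\sum_i\int_0^{d_i}\alpha_i(a)\,l_{f^i(a)}(g)\,da,$$

and Definition 1 applies unchanged. We first check that cheapest flows exist. This is needed only for Corollary 4.1.

**Lemma 4.1.** *If $g$ is feasible, then $c$ attains its minimum over the flows that fit $g$.*

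*Proof.* Fix a commodity $i$. List its paths as $p_1,\dots,p_r$ so that their latencies at $g$ satisfy $\lambda_1\ge\dots\ge\lambda_r$, and put $\lambda_{r+1}=0$. Let $U_k$ be the set of its agents who use one of $p_1,\dots,p_k$, and let $s_k$ be the measure of $U_k$. Since $\alpha_i$ is nondecreasing, the commodity's contribution to $c$ is

$$\sum_{k=1}^r(\lambda_k-\lambda_{k+1})\int_{U_k}\alpha_i\;\ge\;\sum_{k=1}^r(\lambda_k-\lambda_{k+1})\int_0^{s_k}\alpha_i .$$

Equality holds when $p_1,\dots,p_r$ receive consecutive intervals of agents. So the least cost of a flow with given amounts $f^i_p$ is attained, and it is a continuous function of the amounts. The amounts that fit $g$ form a nonempty compact set. □

To find tolls, we treat the agents who share a path as one discrete commodity. For each alternative path, it suffices to deter those among them who are most willing to switch.

**Theorem 4.1.** *In the continuous model, the enforceable congestions are exactly the minimal ones.*

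*Proof.* Let $g$ be minimal, and let $h$ be as in Definition 1. A *group* $A$ is the set of agents of one commodity $i$ that $h$ sends along one path $p$, provided its measure $|A|$ is positive. For $a\in A$ and $q\in\mathcal P_i$, put

$$\Delta_q(a)=\alpha_i(a)\bigl(l_q(g)-l_p(g)\bigr),\qquad \delta^A_q=\operatorname*{ess\,inf}_{a\in A}\Delta_q(a).$$

The numbers $\delta^A_q$ are finite because $\alpha_i$ is bounded, and $\delta^A_p=0$.

Form a discrete instance in which each group $A$ is a commodity with demand $|A|$, path set $\mathcal P_i$, and fixed costs $\delta^A_q$. Let $\bar h$ keep every group on its own path. This flow induces $g$ and has cost zero. We claim that it is cheapest among the discrete flows that fit $g$.

Suppose instead that a discrete flow $x$ fits $g$ and has cost $-2\eta<0$. Each set

$$B^A_q=\{a\in A:\Delta_q(a)<\delta^A_q+\eta\}$$

has positive measure. Let $\varepsilon\in(0,1]$ be the least of these finitely many measures. Choose, one after another, disjoint sets $C^A_q\subseteq B^A_q$ of measure $\varepsilon x^A_q$. There is always room, because the required measures sum to $\varepsilon$.

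Modify $h$ by sending the agents of each $C^A_q$ along $q$. The new load of edge $e$ is $(1-\varepsilon)g_e+\varepsilon x_e\le g_e$. The change in $c$ is at most

$$\varepsilon\sum_{A,q}x^A_q(\delta^A_q+\eta)=-\varepsilon\eta<0 .$$

This contradicts the choice of $h$ and proves the claim.

Lemma 3.1 now gives tolls for which $\bar h$ is stable. That is, $\tau_p\le\delta^A_q+\tau_q$ for every group $A$, with path $p$, and every alternative $q$. Hence almost every $a\in A$ satisfies

$$\alpha_i(a)l_p(g)+\tau_p\le\alpha_i(a)l_q(g)+\tau_q\qquad\text{for all }q\in\mathcal P_i .$$

The exceptional agents, together with those in no group, form a null set. Moving them to their best paths changes no load and yields a Nash flow that induces $g$.

Conversely, let $h$ be a Nash flow that induces $g$, and let $f$ fit $g$. Compare each agent's path in $h$ with her path in $f$, and integrate. This gives (3.1), so $g$ is minimal. □

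The next corollary contains Theorem 5.1 of [4].

**Corollary 4.1.** *Corollary 3.1 also holds in the continuous model. In particular, tolls can enforce a congestion of minimum average latency.*

*Proof.* The feasible congestions and the choice of $g^*$ depend only on the amounts $f^i_p$, so they are as in Corollary 3.1. By Lemma 4.1, there is a cheapest flow that fits $g^*$. It induces $g^*$, so Theorem 4.1 applies. □

## 5 General Congestion Games

The proofs of Theorems 3.1 and 4.1 make no use of the graph, and they evaluate latencies only at the target. They therefore cover the games of [4, Section 6].

In such a game there are $M$ resources and finitely many types of agents. Type $i$ has volume $d_i$ and a finite nonempty set $\mathcal S_i\subset[0,\infty)^M$ of strategies. A strategy records how much of each resource an agent uses, so fractional sets of resources are allowed. If a volume $f^i_S$ of type $i$ chooses $S$, then the usage vector is $v=\sum_{i,S}f^i_SS$.

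An agent of type $i$ who chooses $S$ pays $\alpha\, l_i(S,v)+\tau\cdot S$. Here $l_i$ is an arbitrary nonnegative function, and $\alpha$ is her sensitivity in either model of Section 2. Feasible, minimal, and enforceable usage vectors are defined as they were for congestions.

**Theorem 5.1.** *In such a game, in either model, the enforceable usage vectors are exactly the minimal ones. For every feasible $v$ there is an enforceable $v^*\le v$. In particular, a feasible vector is enforceable if no other feasible vector lies below it.*

*Proof.* Rescale the unit of volume so that $\sum_id_i=1$. In Sections 3 and 4, read resources for edges, strategies for paths, $l_i(S,v)$ for $l_p(g)$, and $\tau\cdot S$ for $\tau_p$. Loads remain linear in the amounts $f^i_S$, and the derivative of $\Phi_n$ with respect to $f^i_S$ at $f^{(n)}$ is $c^i_S+\tau^{(n)}\cdot S$. The proofs of the two lemmas, the two theorems, and the first assertions of Corollaries 3.1 and 4.1 then apply word for word. □
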